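\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title[Finite volume schemes on unstructured meshes]
{Stochastic Markov steps and the optimal convergence rate of finite volume
schemes on unstructured meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Monotone finite volume schemes for nonlinear scalar conservation laws converge
in $L^1$ at the rate $h^{1/2}$ on Cartesian grids, but the classical estimate on
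unstructured meshes is only $h^{1/4}$. We prove the rate $h^{1/2}$ on all
shape-regular meshes, in every dimension, for Lipschitz fluxes and initial data
of bounded variation. The proof transfers the mesh to a lattice by means of
Bernoulli steps like those of stochastic Markov gradient descent. An example shows that the
dependence on both the mesh size and the aspect ratio is optimal.
\end{abstract}

\maketitle

\section{Introduction}

Finite volume schemes are a standard way to compute solutions of conservation
laws on general meshes, \cite{BHO,EGH}. Given a flux $f:\R\to\R^d$ and initial
data $u_0$, the goal is to approximate the entropy solution of
\begin{equation}\label{pde}
\partial_t u+\dv f(u)=0\quad\text{in }\R^d\times(0,\infty),\qquad u(\cdot,0)=u_0.
\end{equation}
The scheme divides $\R^d$ into cells of diameter at most $h$ and evolves a
function $u_h$ that is constant on each cell.

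On Cartesian grids the accuracy of monotone schemes is well understood.
Kuznetsov \cite{Kuz} proved that the $L^1$ error is $O(h^{1/2})$ when $u_0$ has
bounded variation, and this exponent cannot be improved, \cite{Sabac,TT}.
Unstructured meshes present two obstacles:
\begin{itemize}
\item The scheme does not commute with translations, so the usual bound on the
total variation of $u_h$ is lost.
\item The pointwise truncation error need not tend to zero, even for smooth
solutions.
\end{itemize}
In 1994, Cockburn, Coquel and LeFloch \cite{CCL} replaced the total variation
bound by a weaker estimate, which allows growth of order $h^{-1/2}$, and obtained
the rate $h^{1/4}$. The same exponent appears in \cite{Vila,EGGH,BP,CH}. Whether
the true rate is $h^{1/2}$ is a long-standing question, see the discussions in
\cite{EGH,MV,DL}.

The answer is known in special cases. For the upwind scheme applied to
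\emph{linear} transport, order $1/2$ was obtained by Despr\'es \cite{Des} for
smooth data, by Merlet and Vovelle \cite{MV} for data of bounded variation, and
by Delarue and Lagouti\`ere \cite{DL} through a Markov chain representation of
the scheme. For nonlinear fluxes, Cockburn, Gremaud and Yang \cite{CGY} obtain
order $1/2$ for flux-splitting schemes under additional conditions on the grid.
We are not aware of any exponent larger than $1/4$ for nonlinear fluxes on
general meshes.

We prove the rate $h^{1/2}$ using random steps like those in the training of quantized neural
networks. In stochastic Markov gradient descent (SMGD), Ashbrock and Powell
\cite{AP} keep their iterates on a lattice $\alpha\Z^d$ by replacing a small
displacement $w$ with a full lattice step, taken in coordinate $i$ with
probability $|w_i|/\alpha$. Usually nothing moves, and the expected cost of a
step is linear in $\|w\|_1$. We apply a similar replacement to the displacement from a
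point of a cell to a point on one of its faces. The irregular geometry of the
mesh then produces only rare steps between neighboring lattice sites. Because the
cost is linear, these steps occur at a rate $O(1/\alpha)$ in every cell, however
small the cell is. We compare $u_h$ with a lattice scheme that takes the same
steps at a higher rate. Its entropy dissipation absorbs the part of the mesh error
that the finite volume scheme does not dissipate itself. No bound on the variation
of $u_h$ is needed.

Several ingredients are borrowed. The framework is the doubling of
variables of Kru\v{z}kov \cite{Kru} and Kuznetsov \cite{Kuz}, and the face by face
treatment of the scheme follows \cite{CCL}. Avoiding regularity estimates for
$u_h$ is the theme of \cite{CGY}. Balancing a cross term against the dissipation
of two solutions is familiar from degenerate parabolic equations, e.g., \cite{CK}.

Our contributions are the following:
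\begin{itemize}
\item We prove a cell entropy inequality in which a different Kru\v{z}kov constant
may be used on each face, and match its defect with the dissipation of a lattice
scheme, see Lemma \ref{cell-lem} and Theorems \ref{lattice-thm} and \ref{mesh-thm}.
\item We prove the rate $h^{1/2}$ for explicit monotone schemes, and the
corresponding rate for implicit schemes with any time step, see Theorem
\ref{main-thm}. The mesh need not be quasi-uniform, and $f$ need not be convex or
smooth.
\item We extend the estimate to rough data and show that it is sharp, see
Corollary \ref{rough-cor} and Example \ref{tight-ex}.
\end{itemize}
Section \ref{back-sec} fixes the assumptions. Section \ref{step-sec} introduces
the random steps and the lattice scheme. Section \ref{entropy-sec} proves the two
entropy bounds, and Section \ref{rate-sec} combines them into the error estimate.
Section \ref{cor-sec} contains the corollaries and the example.

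\section{Background: monotone finite volume schemes}\label{back-sec}

Throughout, $C$ denotes a constant that depends only on $d$. We write $a\vee b$
and $a\wedge b$ for the maximum and minimum, and $a^+=a\vee0$. Unless stated
otherwise, $u_0\in L^1(\R^d)\cap L^\infty(\R^d)$ has finite total variation
$\TV(u_0)$. The flux $f$ is $\Lambda$-Lipschitz. The entropy flux
$$q(a,k)=f(a\vee k)-f(a\wedge k)$$
is symmetric and is $\Lambda$-Lipschitz in each argument.

We use the following standard facts, \cite{Kru,HR}. Problem \eqref{pde} has a
unique bounded entropy solution $u\in C([0,\infty);L^1)$. The map
$u_0\mapsto u(t)$ is nonexpansive in $L^1$, and
\begin{equation}\label{time-lip}
\|u(t)-u(s)\|_{L^1}\le C\Lambda|t-s|\TV(u_0).
\end{equation}
For $k\in\R$, $0\le s<t$, and nonnegative $\varphi\in C^1\cap W^{1,1}(\R^d)$,
\begin{equation}\label{kruzkov}
\int\varphi\,\big(|u(t)-k|-|u(s)-k|\big)\,dx
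\le\int_s^t\!\!\int\nabla\varphi\cdot q(u,k)\,dx\,dt'.
\end{equation}

A \emph{mesh} is a locally finite family of disjoint bounded open polyhedra $K$
whose closures cover $\R^d$. The boundary of $K$ is divided into finitely many
flat faces $e$. Each face has an outer unit normal $\nu_{K,e}$ and is shared with
exactly one other cell $K_e$. We write $|K|$ for volume, $|e|$ and $|\partial K|$
for surface measure, and $h_K$ for the diameter. Our assumptions are:
\begin{itemize}
\item \emph{Shape regularity.} Every cell satisfies
\begin{equation}\label{shape}
h_K\le h,\qquad h_K|\partial K|\le\sigma|K|.
\end{equation}
\item \emph{Monotonicity.} Each numerical flux $F_{K,e}(a,b)$ is nondecreasing in
$a$, nonincreasing in $b$, and $\Lambda$-Lipschitz in each argument.
\item \emph{Consistency and conservation.} For all $a,b\in\R$,
$$F_{K,e}(a,a)=f(a)\cdot\nu_{K,e},\qquad F_{K,e}(a,b)=-F_{K_e,e}(b,a).$$
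\end{itemize}
The Godunov, Engquist--Osher and Lax--Friedrichs fluxes are examples. The
divergence theorem gives
\begin{equation}\label{geom}
\sum_{e\subset\partial K}|e|\,\nu_{K,e}=0,\qquad d\,|K|\le h_K|\partial K|,
\end{equation}
and in particular $\sigma\ge1$.

Fix a time step $\tau>0$ and let $t_n=n\tau$. The scheme starts from the mean
$u_K^0$ of $u_0$ over $K$, and iterates
\begin{equation}\label{scheme}
u_K^{n+1}=u_K^n-\frac{\tau}{|K|}\sum_{e\subset\partial K}|e|\,
F_{K,e}(u_K^*,u_{K_e}^*).
\end{equation}
Let $u_h^n$ be the function equal to $u_K^n$ on $K$. We treat two versions.
\begin{itemize}
\item \emph{Explicit.} Here $u^*=u^n$, and we assume the CFL condition
\begin{equation}\label{cfl}
2\Lambda\tau|\partial K|\le|K|\quad\text{for all }K.
\end{equation}
\item \emph{Implicit.} Here $u^*=u^{n+1}$ and $\tau$ is arbitrary. We assume that
$\sup_K|\partial K|/|K|$ is finite, but its value will not enter the estimates.
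\end{itemize}
An explicit step preserves order and integrals, so it is nonexpansive in $L^1$ by
\cite{CT}. Let $T$ be the explicit step of length $\tau/M$, with $M$ so large that
the CFL condition holds for it. The implicit step is the fixed point of the strict
contraction $w\mapsto(u_h^n+MTw)/(1+M)$. It is therefore well defined and
nonexpansive in $L^1$.

Both schemes keep their values in any closed interval $I$ containing the values
of $u_0$. Hence the assumptions on $f$ and $F_{K,e}$ are needed only on $I$, since
one may compose these functions with the projection onto $I$. This covers locally
Lipschitz fluxes such as that of Burgers' equation.

The numerical entropy flux is
$$Q_{K,e}(a,b;k)=F_{K,e}(a\vee k,b\vee k)-F_{K,e}(a\wedge k,b\wedge k).$$
It satisfies $Q_{K,e}(a,a;k)=q(a,k)\cdot\nu_{K,e}$, as well as
\begin{equation}\label{Qprop}
Q_{K,e}(a,b;k)=-Q_{K_e,e}(b,a;k),\qquad
|Q_{K,e}(a,b;k)|\le\Lambda\big(|a-k|+|b-k|\big).
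\end{equation}

\section{Stochastic Markov steps}\label{step-sec}

Fix a lattice spacing $\alpha$, a viscosity coefficient $\gamma$, and a smoothing
length $\delta$ with
\begin{equation}\label{params}
\alpha=20dh,\qquad\gamma=90d\sigma\Lambda,\qquad\delta\ge3d\alpha.
\end{equation}
The value of $\delta$ will be chosen in Section \ref{rate-sec}.

Let $\mathcal S=\{-1,0,1\}^d$. For $\|w\|_\infty\le\alpha$, the \emph{Markov step}
associated to $w$ is the random vector $S\in\mathcal S$ with
$S_i=\sgn(w_i)\Delta_i$, where the $\Delta_i$ are independent Bernoulli variables
of mean $|w_i|/\alpha$. The vector $\alpha S$ is the SMGD update of \cite{AP} when
$w$ is a gradient step. A union bound gives
\begin{equation}\label{rare}
\PP[S\ne0]\le\|w\|_1/\alpha.
\end{equation}

We need such a step for every pair of nearby points, and the two cells that share
a face must see the same lattice site there. A single random shift achieves this.
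Let $Z\in\R^d$ have independent coordinates, each the sum of a uniform variable on
$[0,\alpha)$ and an independent variable with density
$\exp(-|z|/\delta)/(2\delta)$. The density $p$ of $Z_i$ is continuous and satisfies
\begin{equation}\label{loglip}
p(z')\le\exp(|z-z'|/\delta)\,p(z).
\end{equation}
Taking integer parts coordinatewise, define
$$J(x)=\Big\lfloor\frac{x+Z}{\alpha}\Big\rfloor\in\Z^d,\qquad
\varphi_j(x)=\PP[J(x)=j]
=\prod_{i=1}^d\int_{\alpha j_i-x_i}^{\alpha(j_i+1)-x_i}p(z)\,dz.$$
The functions $\varphi_j$ are of class $C^1$, and
\begin{equation}\label{phi}
\sum_j\varphi_j=1,\quad\int\varphi_j\,dx=\alpha^d,\quad
\varphi_j(x+\alpha l)=\varphi_{j-l}(x),\quad
|\nabla\varphi_j|\le\frac C\delta\varphi_j.
\end{equation}

\begin{lemma}\label{step-lem}
Suppose $\|x-y\|_\infty\le\alpha$. Then $J(y)-J(x)$ has the law of the Markov step
associated to $y-x$. Moreover, for every $j$ one has
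$\varphi_j(y)\le2\varphi_j(x)$ and
\begin{equation}\label{step-eq}
\max\Big\{\PP[J(x)=j\ne J(y)],\ \PP[J(y)=j\ne J(x)]\Big\}
\le\frac{2\|x-y\|_1}{\alpha}\,\varphi_j(x).
\end{equation}
\end{lemma}

\begin{proof}
The fractional parts of the numbers $(x_i+Z_i)/\alpha$ are independent and
uniform, which proves the first claim. The event $J(x)=j$ says that $Z$ lies in
the cube $A_x=\alpha j-x+[0,\alpha)^d$. Both $A_x\setminus A_y$ and
$A_y\setminus A_x$ have volume $\alpha^d\,\PP[S\ne0]$, where $S$ is the Markov
step. Any two points of $A_x\cup A_y$ are within $\ell_1$ distance $2d\alpha$. By
\eqref{params} and \eqref{loglip}, the density of $Z$ varies on this set by a
factor of at most $\exp(2/3)<2$. The remaining claims follow from \eqref{rare}.
\end{proof}

We next define a monotone lattice scheme that uses every step in $\mathcal S$. It
serves only in the analysis. Let $\kappa=1/(2\cdot3^{d-1})$, so that
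\begin{equation}\label{moments}
\sum_{l\in\mathcal S}l=0,\qquad
\kappa\sum_{l\in\mathcal S}l\,l^{T}=\mathrm{Id},\qquad
\kappa|l|\le\tfrac12\quad(l\in\mathcal S).
\end{equation}
Set $g_l(r)=\gamma r-\kappa\,l\cdot f(r)$. Since $\gamma\ge\Lambda$, all difference
quotients of $g_l$ lie in $[\gamma/2,2\gamma]$. Let $v_j(0)$ be the mean of $u_0$
over $\alpha j+[0,\alpha)^d$, and for $t>0$ solve
\begin{equation}\label{lattice}
\dot v_j=\frac1\alpha\sum_{l\in\mathcal S}\big(g_l(v_{j+l})-g_l(v_j)\big),
\qquad j\in\Z^d.
\end{equation}
The right side is Lipschitz on $\ell^1(\Z^d)$, so there is a unique global solution
in that space. We put $v(t)=v(0)$ for $t<0$. The local variation of $v$ is measured
by
$$V(x,t)=\frac1\alpha\sum_j\varphi_j(x)\sum_{l\in\mathcal S}|v_{j+l}(t)-v_j(t)|.$$

\begin{lemma}\label{tv-lem}
The norm $\|v(t)\|_{\ell^1}$ is nonincreasing, and
\begin{equation}\label{tv-eq}
\int V(x,t)\,dx\le C\TV(u_0),\qquad
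\sum_j\varphi_j(x)|\dot v_j(t)|\le2\gamma V(x,t)\quad(t\ne0).
\end{equation}
\end{lemma}

\begin{proof}
Let $w$ be another $\ell^1$ solution of \eqref{lattice}. Since $g_l$ is increasing,
for almost every $t>0$,
$$\frac{d}{dt}|v_j-w_j|\le\frac1\alpha\sum_l
\big(|g_l(v_{j+l})-g_l(w_{j+l})|-|g_l(v_j)-g_l(w_j)|\big).$$
The right side sums to zero over $j$, so $\|v-w\|_{\ell^1}$ is nonincreasing. The
choice $w=0$ gives the first claim. The choice $w_j=v_{j+l}$ gives
$$\alpha^d\sum_j|v_{j+l}(t)-v_j(t)|\le\|u_0(\cdot+\alpha l)-u_0\|_{L^1}
\le\alpha|l|\TV(u_0),$$
which bounds $\int V\,dx$ by \eqref{phi}. The last bound follows from
\eqref{lattice}.
\end{proof}

\begin{lemma}\label{smooth-lem}
Let $G:\R\to\R$ be $L$-Lipschitz, fix $t$, and set
$\widehat G(x)=\sum_j\varphi_j(x)G(v_j(t))$. If $\|x-y\|_\infty\le\alpha$, then
$$|\nabla\widehat G(x)|\le CL\,V(x,t),\qquad
|\nabla\widehat G(y)-\nabla\widehat G(x)|\le CL\frac\alpha\delta V(x,t).$$
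\end{lemma}

\begin{proof}
Let $\psi_{i,j}(x)$ be the product defining $\varphi_j(x)$ with its $i$th factor
replaced by $p(\alpha j_i-x_i)$. Then
$\partial_i\varphi_j=\psi_{i,j}-\psi_{i,j+\mathbf e_i}$, where $\mathbf e_i$ is the
$i$th basis vector. Summation by parts gives
$$\partial_i\widehat G=\sum_j\psi_{i,j}\,\big(G(v_j)-G(v_{j-\mathbf e_i})\big).$$
By \eqref{loglip}, we have $0\le\psi_{i,j}(x)\le2\varphi_j(x)/\alpha$ and
$|\psi_{i,j}(y)-\psi_{i,j}(x)|\le C(\alpha/\delta)\psi_{i,j}(x)$. Both bounds follow.
\end{proof}

\section{Error estimates: entropy bounds}\label{entropy-sec}

We say that $k$ \emph{separates} two real numbers if exactly one of them is at most
$k$. Define an entropy, an entropy flux and a dissipation by
\begin{align*}
H(x,t,k)&=\sum_j\varphi_j(x)\,|v_j(t)-k|,\\
P(x,t,k)&=\sum_j\varphi_j(x)\,q(v_j(t),k),\\
D(x,t,k)&=\sum_j\varphi_j(x)\sum_{l\in\mathcal S}|v_{j+l}(t)-v_j(t)|\,\chi_{j,l}(t,k),
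\end{align*}
where $\chi_{j,l}(t,k)$ is $1$ if $k$ separates $v_j(t)$ and $v_{j+l}(t)$, and is
$0$ otherwise. The divergence of $P$ is always taken in $x$ with $k$ held fixed.

We also shift time randomly. Let $\zeta$ be independent of $Z$, with density
$\exp(-|z|/\tau)/(2\tau)$. Put $H^n(x,k)=\E\,H(x,t_n+\zeta,k)$, and define $P^n$ and
$D^n$ in the same way. Finally, let
$$\bar h=h+\Lambda\tau.$$

The first theorem advances the lattice scheme with $k$ frozen. It is essential that
the remainder does not depend on $k$.

\begin{theorem}\label{lattice-thm}
There are functions $r^n\ge0$ on $\R^d$ such that, for all $n\ge0$, $x$ and $k$,
\begin{equation}\label{lattice-eq}
H^{n+1}(x,k)-H^n(x,k)\le
-\tau\Big(\dv P^n(x,k)+\frac{\gamma}{9\alpha}D^n(x,k)\Big)+r^n(x),
\end{equation}
and, for every $N\ge1$,
\begin{equation}\label{rem-eq}
\sum_{n=0}^{N-1}\int r^n\,dx\le
C\gamma\Big(\tau+\frac{\bar h\,t_N}{\delta}\Big)\TV(u_0).
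\end{equation}
\end{theorem}

The second theorem advances the finite volume scheme with the lattice frozen. The
same two terms appear with the opposite sign.

\begin{theorem}\label{mesh-thm}
For every cell $K$ and every $n\ge0$, with $c=u_K^{n+1}$,
\begin{multline}\label{mesh-eq}
\int_K\big(H^n(x,c)-H^n(x,u_K^n)\big)\,dx\\
\le\tau\int_K\Big(\dv P^n(x,c)+\frac{\gamma}{9\alpha}D^n(x,c)\Big)dx
-\tau\sum_{e\subset\partial K}\Phi^n_{K,e},
\end{multline}
where
$$\Phi^n_{K,e}=\int_e\E\,Q_{K,e}\big(u_K^*,u_{K_e}^*;v_{J(y)}(t_n+\zeta)\big)\,dy.$$
\end{theorem}

\subsection{Proof of Theorem \ref{lattice-thm}}

We begin with a version in continuous time.

\begin{lemma}\label{cont-lem}
Fix $x$ and $k$. For almost every $t\in\R$,
$$\partial_tH+\dv P+\frac{\gamma}{3\alpha}D
\le C\gamma\Big(\frac\alpha\delta+\one_{\{t<0\}}\Big)V.$$
\end{lemma}

\begin{proof}
For $t<0$ we have $\partial_tH=0$ and $D\le\alpha V$, while
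$|\dv P|\le C\Lambda V$ by Lemma \ref{smooth-lem}. So assume $t>0$.

Let $\epsilon_j=1$ if $v_j>k$, and $\epsilon_j=-1$ otherwise. Since $\dot v_j=0$
almost everywhere on $\{t:v_j(t)=k\}$, we have
$\frac{d}{dt}|v_j-k|=\epsilon_j\dot v_j$ for almost every $t$. Set
$$G_l(r)=|g_l(r)-g_l(k)|=\gamma|r-k|-\kappa\,l\cdot q(r,k).$$
This function is $2\gamma$-Lipschitz, and $2G_l(r)\ge\gamma|r-k|$. Because $g_l$ is
increasing,
$$\epsilon_j\big(g_l(v_{j+l})-g_l(v_j)\big)
=G_l(v_{j+l})-G_l(v_j)-2G_l(v_{j+l})\chi_{j,l}.$$
Multiply by $\varphi_j(x)/\alpha$ and sum. In the notation of Lemma
\ref{smooth-lem}, and using \eqref{phi},
\begin{equation}\label{cont-1}
\partial_tH\le\frac1\alpha\sum_l\big(\widehat G_l(x+\alpha l)-\widehat G_l(x)\big)
-\frac\gamma\alpha\sum_{j,l}\varphi_j(x)|v_{j+l}-k|\,\chi_{j,l}.
\end{equation}

By Lemma \ref{smooth-lem}, the first term on the right differs from
$\sum_l l\cdot\nabla\widehat G_l(x)$ by at most $C\gamma(\alpha/\delta)V$. Since
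$\widehat G_l=\gamma H-\kappa\,l\cdot P$, it follows from \eqref{moments} that
$\sum_l l\cdot\nabla\widehat G_l=-\dv P$.

For the second term, exchange the roles of $j$ and $j+l$ and use
$\varphi_{j+l}\le2\varphi_j$ to obtain
$$\sum_{j,l}\varphi_j|v_j-k|\,\chi_{j,l}
=\sum_{j,l}\varphi_{j+l}|v_{j+l}-k|\,\chi_{j,l}
\le2\sum_{j,l}\varphi_j|v_{j+l}-k|\,\chi_{j,l}.$$
Hence $D\le3\sum_{j,l}\varphi_j|v_{j+l}-k|\,\chi_{j,l}$, and \eqref{cont-1} gives
the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lattice-thm}]
For $s\in[t,t+\tau]$, the bounds \eqref{phi} and \eqref{tv-eq} give
$$|\dv P(x,s,k)-\dv P(x,t,k)|
\le\frac{C\Lambda}{\delta}\sum_j\varphi_j|v_j(s)-v_j(t)|
\le\frac{C\Lambda\gamma}{\delta}\int_t^{t+\tau}V(x,s')\,ds'.$$
The function $H$ is Lipschitz in time. Integrating Lemma \ref{cont-lem} over
$[t,t+\tau]$ therefore yields
\begin{multline*}
H(x,t+\tau,k)-H(x,t,k)+\tau\dv P(x,t,k)
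+\frac{\gamma}{3\alpha}\int_0^\tau D(x,t+s,k)\,ds\\
\le C\gamma\int_t^{t+\tau}\Big(\frac{\bar h}{\delta}+\one_{\{s<0\}}\Big)V(x,s)\,ds.
\end{multline*}
Put $t=t_n+\zeta$, take expectations, and let $r^n(x)$ be the resulting right side.
For $0\le s\le\tau$, the density of $\zeta+s$ is at least $\exp(-1)>1/3$ times the
density of $\zeta$. Thus $\E\,D(x,t_n+\zeta+s,k)\ge D^n(x,k)/3$, which proves
\eqref{lattice-eq}.

The intervals $[t_n+\zeta,t_{n+1}+\zeta]$ with $n<N$ tile an interval of length
$t_N$, whose negative part has length at most $|\zeta|$. Since $\E|\zeta|=\tau$, the
bound \eqref{rem-eq} follows from \eqref{tv-eq}.
\end{proof}

\subsection{Proof of Theorem \ref{mesh-thm}}

Fix $K$ and $n$, and drop the index $K$ from $F_{K,e}$, $Q_{K,e}$ and $\nu_{K,e}$.
Write
$$a=u_K^*,\quad b_e=u_{K_e}^*,\quad c=u_K^{n+1},\quad
\beta_e=\frac{|e|}{|\partial K|},\quad
\lambda=\frac{\tau|\partial K|}{|K|},\quad\mu=\lambda\Lambda,$$
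and define
$$m_e=F_e(a,a)-F_e(a,b_e),\qquad R_e(\xi)=Q_e(a,a;\xi)-Q_e(a,b_e;\xi).$$
The weights $\beta_e$ sum to one. By \eqref{geom} and \eqref{scheme},
\begin{equation}\label{incr}
c-u_K^n=\lambda\sum_e\beta_em_e.
\end{equation}

\begin{lemma}\label{face-lem}
For every $\xi\in\R$ one has $R_e(\xi)\ge-|m_e|$, and
$$|m_e|-R_e(\xi)\le
\begin{cases}
3\Lambda(\xi-a)^+&\text{if }b_e\ge a,\\
3\Lambda(a-\xi)^+&\text{if }b_e\le a.
\end{cases}$$
\end{lemma}

\begin{proof}
Omit the index $e$, and suppose $b\ge a$, so that $0\le m\le\Lambda(b-a)$. Then
$R(\xi)=m$ for $\xi\le a$, and $R(\xi)=-m$ for $\xi\ge b$. The claims hold in both
ranges. For $a<\xi<b$, monotonicity gives
$$R(\xi)=\big[F(\xi,\xi)-F(\xi,b)\big]+\big[F(a,\xi)-F(a,a)\big]\ge0-m.$$
Using $F(\xi,\xi)\ge F(a,\xi)$, we also obtain
$$m-R(\xi)\le\big[F(\xi,b)-F(a,b)\big]+2\big[F(a,a)-F(a,\xi)\big]\le3\Lambda(\xi-a).$$
For $b\le a$, apply this to the monotone flux $(r,r')\mapsto-F(-r,-r')$ at the points
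$-a,-b,-\xi$. This substitution changes the sign of $m$ and preserves $R$.
\end{proof}

The usual cell entropy inequality uses one Kru\v{z}kov constant in the cell and on
all of its faces. To measure the cost of using different constants, define
$$B(\xi)=
\begin{cases}2(\xi-a)^+&\text{if }\xi\le c,\\2(a-\xi)^+&\text{if }\xi>c,\end{cases}
\qquad
W(\xi,\xi')=
\begin{cases}2|\xi-\xi'|&\text{if $c$ separates }\xi,\xi',\\
|B(\xi)-B(\xi')|&\text{otherwise.}\end{cases}$$
For the explicit scheme $\mu\le1/2$ by \eqref{cfl}. For the implicit scheme $a=c$,
so $B$ vanishes. In both cases,
\begin{equation}\label{muB}
\mu B\le B/2.
\end{equation}

\begin{lemma}\label{cell-lem}
For all real numbers $\xi$ and $(\xi_e)_{e\subset\partial K}$,
\begin{multline*}
|c-\xi|-|u_K^n-\xi|\le
\lambda\sum_e\beta_e\big[q(c,\xi_e)\cdot\nu_e-Q_e(a,b_e;\xi_e)\big]\\
+\frac{5\mu}{2}\sum_e\beta_eW(\xi,\xi_e)-\frac14B(\xi).
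\end{multline*}
\end{lemma}

\begin{proof}
Let $s=1$ if $\xi\le c$, and $s=-1$ otherwise. Then $|c-\xi|=s(c-\xi)$, and
$$|u_K^n-\xi|\ge s(u_K^n-\xi)+B(\xi).$$
Indeed, this is an equality in the explicit case, and $B=0$ in the implicit case.
By \eqref{incr},
\begin{equation}\label{cell-1}
|c-\xi|-|u_K^n-\xi|\le\lambda\sum_e\beta_e\,sm_e-B(\xi).
\end{equation}

We claim that each face satisfies
\begin{equation}\label{cell-2}
\lambda\big(sm_e-R_e(\xi_e)\big)\le\frac{3\mu}{2}W(\xi,\xi_e)+\frac34B(\xi).
\end{equation}
If $sm_e\le0$, the left side is nonpositive by Lemma \ref{face-lem}. Otherwise
$sm_e=|m_e|>0$, and there are two cases.

\smallskip
\noindent\emph{Case 1.} Suppose $b_e>a$ and $\xi\le c$. By Lemma \ref{face-lem}, the
left side of \eqref{cell-2} is at most
$$3\mu(\xi_e-a)^+=\frac{3\mu}{2}\big[2(\xi_e-a)^+-2(\xi-a)^+\big]+\frac{3\mu}{2}B(\xi).$$
The bracket equals $B(\xi_e)-B(\xi)$ if $\xi_e\le c$, and it is always at most
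$2|\xi-\xi_e|$. It is therefore at most $W(\xi,\xi_e)$, and \eqref{muB} gives
\eqref{cell-2}.

\smallskip
\noindent\emph{Case 2.} Suppose $b_e<a$ and $\xi>c$. Now the left side is at most
$$3\mu(a-\xi_e)^+=\frac{3\mu}{2}\big[2(a-\xi_e)^+-2(a-\xi)^+\big]+\frac{3\mu}{2}B(\xi).$$
The bracket equals $B(\xi_e)-B(\xi)$ if $\xi_e>c$, and we conclude as in Case 1.

\smallskip
It remains to replace $q(a,\cdot)$ by $q(c,\cdot)$ in $R_e$. Let $\pi$ be the
projection onto the closed interval with endpoints $a$ and $c$. Then
$$\Gamma(\xi):=q(a,\xi)-q(c,\xi)=\sgn(c-a)\big(2f(\pi\xi)-f(a)-f(c)\big).$$
On each of the half-lines $(-\infty,c]$ and $(c,\infty)$, either $2\pi-B$ or $2\pi+B$
is constant. Hence $2|\pi\xi-\pi\xi'|\le W(\xi,\xi')$ for all $\xi,\xi'$. By
\eqref{geom},
\begin{equation}\label{cell-3}
\lambda\sum_e\beta_e\Gamma(\xi_e)\cdot\nu_e
=\lambda\sum_e\beta_e\big(\Gamma(\xi_e)-\Gamma(\xi)\big)\cdot\nu_e
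\le\mu\sum_e\beta_eW(\xi,\xi_e).
\end{equation}
Since $R_e(\xi_e)=q(c,\xi_e)\cdot\nu_e-Q_e(a,b_e;\xi_e)+\Gamma(\xi_e)\cdot\nu_e$, the
lemma follows from \eqref{cell-1}, \eqref{cell-2} and \eqref{cell-3}.
\end{proof}

We now choose the constants so that they differ by one Markov step.

\begin{proof}[Proof of Theorem \ref{mesh-thm}]
In this proof $v$ is evaluated at time $t_n+\zeta$. Fix $x\in K$ and points
$y_e\in e$, and apply Lemma \ref{cell-lem} with
$$\xi=v_{J(x)},\qquad\xi_e=v_{J(y_e)}.$$
Let $\theta=2dh_K/\alpha$, so that $\theta\le1/10$ by \eqref{params}. By Lemma
\ref{step-lem}, we have $J(y_e)-J(x)\in\mathcal S$, and both probabilities in
\eqref{step-eq} are at most $\theta\varphi_j(x)$.

The quantity $W(\xi,\xi_e)$ vanishes unless $J(x)\ne J(y_e)$. The outcomes in which
$c$ separates $\xi$ and $\xi_e$ contribute at most $2\theta D^n(x,c)$ to its
expectation. For the other outcomes we use $W\le B(\xi)+B(\xi_e)$. Each of these two
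terms contributes at most $\theta\,\E\sum_j\varphi_j(x)B(v_j)=\theta\,\E B(\xi)$.
Thus
$$\E\,W(\xi,\xi_e)\le2\theta D^n(x,c)+2\theta\,\E B(\xi).$$
By \eqref{muB} we have $5\mu\theta B\le B/4$, and therefore
$$\E\Big[\frac{5\mu}{2}\sum_e\beta_eW(\xi,\xi_e)-\frac14B(\xi)\Big]
\le5\mu\theta\,D^n(x,c).$$
Since $\theta$ is linear in $h_K$, the size of the cell cancels from the coefficient.
Indeed, by \eqref{shape} and \eqref{params},
$$5\mu\theta=\frac{10d\Lambda\tau}{\alpha}\cdot\frac{h_K|\partial K|}{|K|}
\le\frac{\gamma\tau}{9\alpha}.$$
Taking expectations in Lemma \ref{cell-lem} now gives
\begin{multline*}
H^n(x,c)-H^n(x,u_K^n)\\
\le\frac{\tau}{|K|}\sum_e|e|\big[P^n(y_e,c)\cdot\nu_e-\E\,Q_e(a,b_e;v_{J(y_e)})\big]
+\frac{\gamma\tau}{9\alpha}D^n(x,c).
\end{multline*}
Average each $y_e$ over $e$, integrate over $x\in K$, and apply the divergence theorem
to $P^n(\cdot,c)$. This is \eqref{mesh-eq}.
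\end{proof}

\section{Error estimates: rates of convergence}\label{rate-sec}

Our main result follows by comparing both $u_h$ and $u$ with the lattice scheme.

\begin{theorem}\label{main-thm}
Suppose $u_0\in L^1(\R^d)\cap L^\infty(\R^d)$ has bounded variation and $f$ is
$\Lambda$-Lipschitz. Let $u_h$ be given by the explicit or the implicit scheme
\eqref{scheme}, under the assumptions of Section \ref{back-sec}. Then, with
$\bar h=h+\Lambda\tau$, for every $N\ge0$,
\begin{equation}\label{main-eq}
\|u_h^N-u(t_N)\|_{L^1(\R^d)}\le
C\,\TV(u_0)\Big(\sigma\bar h+\sqrt{\sigma\Lambda\bar h\,t_N}\Big),
\end{equation}
where $C$ depends only on $d$.
\end{theorem}

\begin{proof}
Define
$$X^n=\int H^n(x,u_h^n(x))\,dx,\qquad Y^n=\int H^n(x,u(x,t_n))\,dx.$$
Since $H^n(x,k)=\E|v_{J(x)}(t_n+\zeta)-k|$, the triangle inequality gives
\begin{equation}\label{tri}
\|u_h^N-u(t_N)\|_{L^1}\le X^N+Y^N.
\end{equation}
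The function $H^n(\cdot,0)$ is integrable by Lemma \ref{tv-lem}. Also
$|\dv P^n|\le C\Lambda H^n/\delta$ and $D\le\alpha V$. Hence all integrals below
converge absolutely.

\smallskip
\noindent\emph{Step 1: the finite volume solution.} Integrate \eqref{lattice-eq} over
$K$ with $k=u_K^{n+1}$, and add \eqref{mesh-eq}. The terms containing $P^n$ and $D^n$
cancel, leaving
$$\int_K\big(H^{n+1}(x,u_K^{n+1})-H^n(x,u_K^n)\big)\,dx
\le\int_Kr^n\,dx-\tau\sum_{e\subset\partial K}\Phi^n_{K,e}.$$
By \eqref{Qprop} and Lemma \ref{step-lem},
$$|\Phi^n_{K,e}|\le\Lambda|e|\Big(|u_K^*|+|u_{K_e}^*|
+\frac{4}{|K|}\int_KH^n(x,0)\,dx\Big).$$
For both schemes $\sup_K|\partial K|/|K|$ is finite, so the numbers $\Phi^n_{K,e}$ are
absolutely summable. They cancel in pairs by \eqref{Qprop}. Summing over $K$ gives
\begin{equation}\label{X-eq}
X^{n+1}\le X^n+\int r^n\,dx.
\end{equation}

\smallskip
\noindent\emph{Step 2: the entropy solution.} Apply \eqref{kruzkov} on
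$[t_n,t_{n+1}]$ with $\varphi=\varphi_j$ and $k=v_j(t_n+\zeta)$. Summing over $j$ and
taking expectations gives
$$\int H^n(x,u(x,t_{n+1}))\,dx-Y^n
\le\int_{t_n}^{t_{n+1}}\!\!\int(\dv P^n)(x,u(x,t))\,dx\,dt.$$
Next use \eqref{lattice-eq} with $k=u(x,t_{n+1})$, drop $D^n\ge0$, and integrate:
$$Y^{n+1}-\int H^n(x,u(x,t_{n+1}))\,dx
\le-\tau\int(\dv P^n)(x,u(x,t_{n+1}))\,dx+\int r^n\,dx.$$
By \eqref{phi}, the function $\dv P^n(x,k)$ is Lipschitz in $k$ with constant
$C\Lambda/\delta$. Adding the two inequalities and using \eqref{time-lip} yields
\begin{equation}\label{Y-eq}
Y^{n+1}\le Y^n+\int r^n\,dx+\frac{C\Lambda^2\tau^2}{\delta}\TV(u_0).
\end{equation}

\smallskip
\noindent\emph{Step 3: the initial values.} Let $\bar u_0$ equal $v_j(0)$ on
$\alpha j+[0,\alpha)^d$. Then $v_{J(x)}(0)=\bar u_0(x+Z)$ and
$\|\bar u_0-u_0\|_{L^1}\le C\alpha\TV(u_0)$. Using \eqref{tv-eq}, together with
$\E|\zeta|=\tau$ and $\E|Z|\le C\delta$, we obtain
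\begin{align*}
Y^0&\le\E\int\sum_j\varphi_j(x)|v_j(\zeta)-v_j(0)|\,dx
+\E\|\bar u_0(\cdot+Z)-u_0\|_{L^1}\\
&\le C(\gamma\tau+\delta)\TV(u_0).
\end{align*}
The function $H^0(x,k)$ is convex in $k$, and $H^0(x,k)\le2H^0(y,k)$ for $x,y\in K$ by
Lemma \ref{step-lem}. Hence
$$\int_KH^0(x,u_K^0)\,dx\le\frac1{|K|}\int_K\!\int_KH^0(x,u_0(y))\,dy\,dx
\le2\int_KH^0(y,u_0(y))\,dy,$$
so that $X^0\le2Y^0$.

\smallskip
Now sum \eqref{X-eq} and \eqref{Y-eq} over $n<N$. By \eqref{rem-eq}, \eqref{tri} and
$\Lambda^2\tau\le\gamma\bar h$,
$$\|u_h^N-u(t_N)\|_{L^1}\le
C\Big(\delta+\gamma\tau+\frac{\gamma\bar h\,t_N}{\delta}\Big)\TV(u_0).$$
Since $\gamma=90d\sigma\Lambda$, we have $\gamma\tau\le C\sigma\bar h$. The choice
$\delta=3d\alpha+\sqrt{\sigma\Lambda\bar h\,t_N}$ gives \eqref{main-eq}.
\end{proof}

\section{Error bounds: consequences and sharpness}\label{cor-sec}

For the explicit scheme, \eqref{geom} and \eqref{cfl} imply $\Lambda\tau\le h/2$, so
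$\bar h$ may be replaced by $h$.

\begin{corollary}\label{explicit-cor}
Under the assumptions of Theorem \ref{main-thm}, the explicit scheme satisfies
$$\max_{t_n\le T}\|u_h^n-u(t_n)\|_{L^1}\le
C\,\TV(u_0)\big(\sigma h+\sqrt{\sigma\Lambda Th}\big).$$
In particular, the error is $O(h^{1/2})$ on every family of meshes with bounded
$\sigma$.
\end{corollary}

The mesh hypothesis used for the rate $h^{1/4}$ in \cite{EGGH,EGH} is that
$|K|\ge c_0h^d$ and $|\partial K|\le h^{d-1}/c_0$ for some $c_0>0$. This implies
\eqref{shape} with $\sigma=c_0^{-2}$. Condition \eqref{shape} also allows locally
refined meshes, with cells of very different sizes.

The next corollary removes the assumption of bounded variation.

\begin{corollary}\label{rough-cor}
Let $u_0\in L^1(\R^d)\cap L^\infty(\R^d)$, and let
$\omega(r)=\sup_{|z|\le r}\|u_0(\cdot+z)-u_0\|_{L^1}$. Both schemes satisfy
$$\|u_h^N-u(t_N)\|_{L^1}\le
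C\,\omega\Big(\sigma\bar h+\sqrt{\sigma\Lambda\bar h\,t_N}\Big).$$
\end{corollary}

\begin{proof}
Let $r$ be the argument of $\omega$, and let $w_0$ be a standard mollification of
$u_0$ at scale $r$. Then $\|w_0-u_0\|_{L^1}\le\omega(r)$ and
$\TV(w_0)\le C\omega(r)/r$. Apply Theorem \ref{main-thm} to $w_0$, and use that the
scheme and the exact evolution are nonexpansive in $L^1$.
\end{proof}

The exponent $1/2$ is already optimal on Cartesian grids, \cite{Sabac,TT}. The
following example shows that the factor $\sqrt\sigma$ in the leading term is also
necessary.

\begin{example}\label{tight-ex}
Let $d=2$ and $f(u)=(0,u)$, and let $u_0$ be the indicator function of $[0,1]^2$. The
exact solution is supported in the strip $0\le x_1\le1$. Tile the plane by rows of
bricks of width $\ell$ and height $w\le\ell$, with consecutive rows offset by
$\ell/2$. The smallest constants in \eqref{shape} satisfy
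$2\ell^2/w\le\sigma h\le8\ell^2/w$.

Take the upwind flux, so that $\Lambda=1$, and let $\tau=w/8$, so that \eqref{cfl}
holds. If $K'$ and $K''$ are the two bricks below $K$, the explicit scheme reads
$$u_K^{n+1}=\tfrac78u_K^n+\tfrac1{16}\big(u_{K'}^n+u_{K''}^n\big).$$
Consider a particle that starts uniformly in $[0,1]^2$. At each step it moves by
$(\ell/2,w)$ or by $(-\ell/2,w)$, each with probability $1/16$, and otherwise stays
put. Then $|K|u_K^n$ is the probability that it lies in $K$ after $n$ steps.

The horizontal displacement $M_n$ has variance $s^2=n\ell^2/32=t_n\ell^2/(4w)$. By the
central limit theorem there is an absolute constant $n_0$ such that $s\ge2\ell$ and
$\PP[|M_n|\ge s]\ge1/4$ whenever $n\ge n_0$. Suppose also that $s\le1$. Given
$|M_n|\ge s$, the first coordinate of the particle lies outside $[-\ell,1+\ell]$ with
probability at least $s/2$, and its brick then misses the strip. Consequently
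$$\|u_h^n-u(t_n)\|_{L^1}\ge\frac s8\ge\frac1{46}\sqrt{\sigma h\,t_n}.$$
At a fixed time, this matches Corollary \ref{explicit-cor} up to a constant factor as
$\sigma h\to0$, whatever the aspect ratio $\ell/w$.
\end{example}

\section{Conclusion}

Monotone finite volume schemes for \eqref{pde} converge as fast on shape-regular
unstructured meshes as they do on Cartesian grids. The proof turns displacements
within a cell into rare lattice steps, and pays for those steps with the dissipation
of a lattice scheme. We have treated the Cauchy problem with a flux that depends only
on $u$. Boundary value problems and fluxes that depend on $x$ are natural next cases,
since the comparison scheme is then no longer translation invariant.

\end{document}
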